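\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rad}{rad}
\allowdisplaybreaks

\begin{document}
\title{Vertex complexity of safe learning in ellipsoidal tube MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limits are derived on what a safe adaptive Model Predictive Control (MPC) law can learn when its parameter sets are nested polytopes with a bounded number of vertices, as in the ellipsoidal tube algorithm of Buerger and Cannon. The prior set is a simplex with $n$ vertices, and an estimate is judged by the largest radius that it adds to the tube. We show that, in the worst case, exactly $n\binom{n-1}{\lfloor (n-1)/2\rfloor}$ vertices are needed to turn informative data into any reduction of this radius. For normalized regressors and every budget from $n$ to $2^{n/4}$ vertices, we determine the worst-case excess radius over exact set membership estimation up to an absolute constant, and give an estimator of this optimal order. In particular, polynomially many vertices can guarantee only a constant-factor improvement on the prior, however small the disturbances are. We construct a linear system with $n=3m$ on which $m3^m$ vertices give a closed-loop cost of at most $3$, whereas one vertex fewer gives essentially the arbitrarily large cost of not learning. The radius lower bound also holds asymptotically for Gaussian random simplices under partial excitation.
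\end{abstract}

\section{Introduction}
Adaptive Model Predictive Control (MPC) uses data collected in closed loop to reduce the margins that are needed for robust constraint satisfaction. A common approach maintains a set that is certain to contain the unknown parameters. Successive sets are required to be nested, so that an update cannot invalidate the previous plan, and of bounded complexity, so that the online problem has a fixed size~\cite{Lor19,Lu21,Koh19}.

Buerger and Cannon~\cite{Bue25,Bue26} combine this approach with ellipsoidal tubes for nonlinear systems. Their online problem is a second order cone program in which no tube vertices appear. It does contain cone constraints for each vertex of the parameter set, and the favourable scaling that they report is obtained with simplex parameter sets. Any estimator that returns nested polytopes is allowed. It is therefore natural to ask whether a better estimator could keep the number of vertices small and still extract most of the information in the data.

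Existing results do not answer this question. Fixed-complexity estimates converge under persistent excitation if the disturbances repeatedly approach their bounds~\cite{Lu21}, and convergence rates are known for the exact unfalsified set under related conditions~\cite{Li23,Mus26}. Neither condition is assumed in~\cite{Bue25}. Placing a polytope with few vertices between two given polytopes is the nested polytope problem, which is closely tied to nonnegative rank~\cite{Vav09,Gil12}. Its objective is containment alone, whereas here the intermediate polytope must also yield a smaller tube and must be updated online.

This paper determines the trade-off between vertices and tube radius for a simplex prior with $n$ vertices. Theorem~\ref{thm:threshold} gives the exact number of vertices needed to guarantee any reduction. Theorem~\ref{thm:law} gives the optimal worst-case excess radius for normalized regressors and smaller budgets. If one Euclidean seminorm bounds the regressors and the budget is $n^\alpha$, then the squared excess is asymptotically between $1/s$ and $1/s+3/s^2$, where $s=\lfloor\alpha\rfloor$. Theorem~\ref{thm:loop} shows that the resulting loss of closed-loop performance can be unbounded, and Theorem~\ref{thm:random} extends the radius bound to partially excited Gaussian priors.

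Our lower bounds count supports, in the spirit of the covering bounds of~\cite{Yan91}. The matching estimator builds on approximate Carath\'eodory theorems, which go back to Maurey~\cite{Pis81} (see~\cite{Rei22,Tin26} for recent versions), and its rate is familiar from entropy estimates for convex hulls~\cite{Car88}. Those theorems provide one sparse point near a given point. Safety requires the given point to lie in the convex hull of such points, and we prove the versions needed for this.

\textit{Notation:} $\mathbb{N}_n=\{1,\ldots,n\}$, $e_i$ is the $i$th unit vector, $\one$ is a vector of ones and $\one_T=\sum_{i\in T}e_i$. Vector inequalities apply elementwise. The Euclidean norm is $\|x\|$, and $\|x\|_V=\|V^{1/2}x\|$. The convex hull of a set $\mathcal{A}$ is $\co\mathcal{A}$, and $\rad\mathcal{A}=\min_c\max_{a\in\mathcal{A}}\|a-c\|$. Logarithms are natural unless a base is shown, and $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

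\section{Problem statement}
We consider the model of~\cite{Bue25}, written as
\begin{equation}\label{eq:system}
x_{t+1}=f_0(x_t,u_t)+D(x_t,u_t)\theta+w_t .
\end{equation}
The columns of the regressor $D$ are known continuous basis functions, and $x_t\in\mathcal{X}$, $u_t\in\mathcal{U}$, $w_t\in\mathcal{W}$ for bounded polytopes $\mathcal{X},\mathcal{U},\mathcal{W}$. In our examples the basis functions are polynomials that vanish at the origin, and $\mathcal{X}$ is a large box unless it is specified.

The prior set is a simplex of dimension $n_\theta$, as in the numerical study of~\cite{Bue25}. Barycentric coordinates preserve the form of~\eqref{eq:system}, so we set $n=n_\theta+1$ and
\[
\Theta_0=\Delta=\{\theta\in\mathbb{R}^n:\theta\ge0,\ \one^\top\theta=1\}.
\]
The exact unfalsified set is
\begin{multline*}
\F_t=\{\theta\in\Delta: x_{k+1}-f_0(x_k,u_k)-D(x_k,u_k)\theta\in\mathcal{W}\\
\text{for all } 0\le k<t\}.
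\end{multline*}
Any point of $\F_t$ could have generated the data. A method that is certain to retain the true parameter must therefore retain all of $\F_t$.

\begin{definition}
A \emph{$\nu$-vertex estimate} is a sequence of polytopes, each with at most $\nu$ vertices, such that $\Theta_0=\Delta$ and $\F_t\subseteq\Theta_t\subseteq\Theta_{t-1}$ for all $t>0$. A \emph{$\nu$-vertex estimator} produces such a sequence for all admissible data, and computes $\Theta_t$ from the data up to time $t$.
\end{definition}

Our upper bounds are attained by estimators. Our lower bounds hold for all estimates, so they allow moving facet normals, unlimited computation and knowledge of future data.

The tube in~\cite{Bue25} has cross sections $\{e:\|e\|_V\le\beta_k\}$ with $V\succ0$. For every vertex $\theta^{(q)}$ of $\Theta_t$ it imposes
\begin{equation}\label{eq:tube}
\beta_{k+1}\ge(\lambda_k\beta_k^2+\sigma^2)^{\frac12}
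+\|c_k+D(x^0_k,u^0_k)(\theta^{(q)}\!-\theta^0)\|_V ,
\end{equation}
where $(x^0_k,u^0_k)$ and $\theta^0$ are nominal values and $c_k$ is a linearization term. Define
\begin{align*}
r_{x,u}(\Theta)&=\rad\bigl(V^{\frac12}D(x,u)\Theta\bigr),\\
r(\Theta)&=\max_{(x,u)\in\mathcal{X}\times\mathcal{U}}r_{x,u}(\Theta).
\end{align*}
Then~\eqref{eq:tube} implies $\beta_{k+1}\ge\sigma+r_{x^0_k,u^0_k}(\Theta_t)$ for every choice of $\theta^0$. The aim is to bring $r(\Theta_t)$ from its prior value $r(\Delta)$ towards the ideal value $r(\F_t)$ with few vertices.

\section{Vertices on faces of the prior set}
For $T\subseteq\mathbb{N}_n$, let $\Delta_T$ be the face of $\Delta$ whose points have support in $T$, and let $\bar e_T=\one_T/|T|$ be its centroid. We call $T$ \emph{$s$-sparse} for a polytope $\Theta$ if every vertex of $\Theta$ in $\Delta_T$ has at most $s$ nonzero entries.

\begin{lemma}\label{lem:faces}
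Let $\Theta\subseteq\Delta$ have at most $\nu$ vertices.
\begin{enumerate}
\item[(a)] $\Theta\cap\Delta_T$ is the convex hull of the vertices of $\Theta$ in $\Delta_T$. If it contains a neighbourhood of $\bar e_T$ in $\Delta_T$, there are at least $|T|$ such vertices.
\item[(b)] Suppose a random set $T$ contains each fixed set of $s+1$ indices with probability at most $\pi$. Then $T$ is $s$-sparse with probability at least $1-\nu\pi$.
\item[(c)] If $T$ is $s$-sparse and $G\theta=0$ for some $\theta\in\Theta\cap\Delta_T$, then $\rad(G\Theta)\ge\|G\mu\|$ for some vertex $\mu$ of $\Theta$ with at most $s$ nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
A convex combination of nonnegative vectors vanishes outside $T$ only if each vector with positive weight does. Since $\Delta_T$ has dimension $|T|-1$, this gives (a). A vertex with more than $s$ nonzero entries lies in $\Delta_T$ with probability at most $\pi$, so (b) is a union bound. For (c), use (a) to write $\theta=\sum_q\alpha_q\mu_q$ with vertices $\mu_q\in\Delta_T$. For any centre $c$,
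\[
\textstyle\sum_q\alpha_q\|G\mu_q-c\|^2=\sum_q\alpha_q\|G\mu_q\|^2+\|c\|^2,
\]
and hence $\max_q\|G\mu_q-c\|\ge\min_q\|G\mu_q\|$.
\end{proof}

\section{Threshold for a reduction of the tube}
This section asks only that a reduction of $r(\F_t)$ by a prescribed margin should produce some reduction of $r(\Theta_t)$. The number of vertices needed is
\[
\nu^\star=n\binom{n-1}{\lfloor (n-1)/2\rfloor},
\]
which is asymptotic to $2^n\sqrt{n/(2\pi)}$.

For $0<\delta\le1/(4n)$, let $T(\theta)=\{i:\theta_i\ge\delta\}$ and $P_T=\{\mu\in\Delta:\mu\ge\delta\one_T\}$, and define
\begin{equation}\label{eq:sperner_est}
\Theta_t=\co\bigcup_{\theta\in\F_t}P_{T(\theta)} .
\end{equation}

\begin{lemma}\label{lem:sperner}
Equation~\eqref{eq:sperner_est} defines a $\nu^\star$-vertex estimator, and
\begin{equation}\label{eq:mink}
\Theta_t\subseteq\delta\F_t+(1-\delta)\Delta+n\delta^2(\Delta-\Delta).
\end{equation}
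\end{lemma}

\begin{proof}
We have $\F_t\subseteq\Theta_t\subseteq\Delta$ because $\theta\in P_{T(\theta)}$, and the sets $\Theta_t$ are nested because the sets $\F_t$ are.

Let $v(i,S)=(1-\delta|S|)e_i+\delta\one_S$ for $i\notin S$. The vertices of the simplex $P_T$ are $v(i,T\setminus\{i\})$, $i\in\mathbb{N}_n$, and each vertex of $\Theta_t$ is a vertex of some $P_T$ in~\eqref{eq:sperner_est}. Fix $i$, and suppose that $v(i,S)$ and $v(i,S')$ both arise in this way as vertices of $\Theta_t$, with $S=T\setminus\{i\}\subsetneq S'$. The $i$th entry of $v(i,S')$ is at least $3/4$, so $v(i,S')\in P_T$. The only vertex of $P_T$ whose $i$th entry exceeds $\delta$ is $v(i,S)$. Thus $v(i,S')$ is not extreme in $P_T\subseteq\Theta_t$, a contradiction. For each $i$, the sets $S$ that occur therefore form an antichain of subsets of $\mathbb{N}_n\setminus\{i\}$. By Sperner's theorem~\cite{Spe28} such an antichain has at most $\binom{n-1}{\lfloor(n-1)/2\rfloor}$ members, which proves the vertex bound.

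Finally, let $\theta\in\F_t$ and $\mu\in P_{T(\theta)}$. Obtain $\theta'\in\Delta$ by setting the entries of $\theta$ outside $T(\theta)$ to zero and rescaling. The mass removed is at most $n\delta$, so $\theta'-\theta\in n\delta(\Delta-\Delta)$. Also $\mu\ge\delta\theta'$, so $\mu\in\delta\theta'+(1-\delta)\Delta$. Hence $\mu$ belongs to the convex set on the right of~\eqref{eq:mink}.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] For every system~\eqref{eq:system} and every $\eta\in(0,1]$ there is a $\nu^\star$-vertex estimator such that, for all data and all $t$, $r(\F_t)\le(1-\eta)r(\Delta)$ implies
\[
r(\Theta_t)\le\bigl(1-\eta^2/(8n)\bigr)r(\Delta).
\]
\item[(b)] There are a system with a scalar state and a trajectory such that, for all $t\ge n$, $r(\F_t)\le(1-1/n)r(\Delta)$, whereas every $\nu$-vertex estimate with $\nu<\nu^\star$ has $r(\Theta_t)=r(\Delta)>0$.
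\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\delta=\eta/(4n)$ in Lemma~\ref{lem:sperner}. The function $r$ is monotone, homogeneous and subadditive under Minkowski addition. Hence~\eqref{eq:mink} gives $r(\Theta_t)\le(1-\delta\eta+2n\delta^2)r(\Delta)$, as required.

(b) Let $s=\lfloor(n-1)/2\rfloor$ and $c=2/(2s+1)$, so that $c>1/(s+1)$ and $sc\le1-1/n$. Take $V=1$ and
\begin{gather*}
x_{t+1}=\textstyle\sum_{i=1}^n\theta_i[u_t]_i^2+w_t,\qquad \mathcal{W}=[1/n-c,\,1/n],\\
\mathcal{U}=\{u:\|u\|_\infty\le1,\ \|u\|_1\le s\}.
\end{gather*}
Let the true parameter be $\one/n$, let $w_t=0$, and apply the inputs $e_1,\ldots,e_n$ cyclically. Then $\F_t=\{\theta\in\Delta:\theta\le c\one\}$ for $t\ge n$. On $\Delta$ the predictions $D\theta$ lie in $[0,1]$, and they fill this interval when $u=e_1$. On $\F_t$ they lie in $[0,sc]$. Therefore $r(\Delta)=1/2$ and $r(\F_t)\le(1-1/n)/2$.

If $|T|=s+1$, then $\F_t$ contains a neighbourhood of $\bar e_T$ in $\Delta_T$. By Lemma~\ref{lem:faces}(a), this face contains at least $s+1$ vertices of $\Theta_t$. If every vertex had more than $s$ nonzero entries, no vertex could lie in two of these faces, and we would have $\nu\ge(s+1)\binom{n}{s+1}=\nu^\star$. So some vertex $\mu$ is supported in a set $S$ of size $s$. At $u=\one_S$ we have $D\mu=1$. Since $n-s\ge s+1$, there is also a set $T$ of size $s+1$ disjoint from $S$, and $D\bar e_T=0$. Thus $r(\Theta_t)=1/2$.
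\end{proof}

Table~\ref{tab:threshold} evaluates $\nu^\star$ at the parameter dimensions used in~\cite{Bue25}. The data in part (b) are persistently exciting. This is consistent with~\cite{Lu21}, because the disturbances stay away from their bounds.

\begin{table}[t]
\caption{Vertices needed to guarantee any reduction of the radius}\label{tab:threshold}
\centerline{\begin{tabular}{l|rrrrrrr}
$n_\theta$ & 2&4&5&6&8&10&12\\ \hline
Simplex & 3&5&6&7&9&11&13\\
$\nu^\star$ & 6&30&60&140&630&2772&12012
\end{tabular}}
\end{table}

\section{A nested grid estimator}
Smaller budgets can be useful if the regressors have limited variety. We measure this as follows.

\begin{definition}\label{def:class}
A system~\eqref{eq:system} with tube matrix $V$ belongs to $\mathcal{C}(n,M)$ if there are matrices $G_1,\ldots,G_M$, with columns of norm at most $1$, such that
\[
\|D(x,u)y\|_V\le|y|_*:=\max_{j\in\mathbb{N}_M}\|G_jy\|
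\]
for all $(x,u)\in\mathcal{X}\times\mathcal{U}$ and all $y$ with $\one^\top y=0$.
\end{definition}

The state and input dimensions are unrestricted. The column bound fixes the scale, and implies $r(\Delta)\le2$. For example, if $D(x,u)$ ranges over a polytope with vertices $D_1,\ldots,D_M$ and $r(\Delta)=1$, we may take $G_j=V^{1/2}D_j-c_j\one^\top$, where $c_j$ is the centre of the smallest ball containing $V^{1/2}D_j\Delta$.

For an integer $s\ge1$, the grid $\Gamma_s=\Delta\cap s^{-1}\mathbb{Z}^n$ has $\binom{n+s-1}{s}\le n^s$ points. We seek a small tolerance $d$ such that
\begin{equation}\label{eq:surround}
\theta\in\co\{\mu\in\Gamma_s:|\mu-\theta|_*\le d\}\quad\text{for all }\theta\in\Delta .
\end{equation}
The first bound combines Maurey's sampling argument~\cite{Pis81} with the sorting and shifting device used in bin packing~\cite{Fer81}.

\begin{lemma}\label{lem:euclid}
If $M=1$, then~\eqref{eq:surround} holds with $d=\sqrt{s+3}/s$.
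\end{lemma}

\begin{proof}
By separation it suffices to find, for each $c\in\mathbb{R}^n$, a point $\mu\in\Gamma_s$ with $|\mu-\theta|_*\le d$ and $c^\top\mu\ge c^\top\theta$. Relabel the indices so that $c_1\ge\cdots\ge c_n$. Divide $[0,1)$ into consecutive intervals of lengths $\theta_1,\ldots,\theta_n$. Independently for each $l\in\mathbb{N}_s$, choose a uniform point of $[(l-1)/s,l/s)$, and let $i_l$ be the index of the interval containing it. Then $s\theta=\sum_{l=1}^s\E e_{i_l}$. Define $\mu\in\Gamma_s$ by
\[
s\mu=e_1+\textstyle\sum_{l=1}^{s-1}e_{i_l}.
\]
For every outcome, $c_1\ge\E c_{i_1}$ and $c_{i_l}\ge\E c_{i_{l+1}}$ for $l<s$. Hence $c^\top\mu\ge c^\top\theta$ always. By independence,
\begin{align*}
s^2\,\E|\mu-\theta|_*^2&=|e_1-\E e_{i_s}|_*^2+\textstyle\sum_{l<s}\E|e_{i_l}-\E e_{i_l}|_*^2\\
&\le4+(s-1),
\end{align*}
so some outcome also satisfies $|\mu-\theta|_*\le d$.
\end{proof}

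For general $M$ we use partial colouring~\cite{Gia97} and the halving argument of~\cite{Lov86}, following the route taken in~\cite{Rei22} for approximate Carath\'eodory bounds. We need Royen's Gaussian correlation inequality~\cite{Roy14}: the standard Gaussian measure $\gamma$ satisfies $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for closed convex sets $K,K'$ that are symmetric about the origin.

\begin{lemma}\label{lem:general}
There is an absolute constant $C$ such that~\eqref{eq:surround} holds with $d=C\sqrt{\log(2+M/s)/s}$.
\end{lemma}

\begin{proof}
Let $\phi(h)=\sqrt{h\log(2+M/h)}$, which is increasing for $h>0$. We first show that any $y_1,\ldots,y_h$ with $|y_l|_*\le2$ admit signs $\chi_l\in\{-1,1\}$ such that
\begin{equation}\label{eq:balance}
\textstyle\bigl|\sum_l\chi_ly_l\bigr|_*\le C_1\phi(h),
\end{equation}
where $C_1$ is an absolute constant.

Let $K_j=\{a\in\mathbb{R}^h:\|\sum_la_lG_jy_l\|\le12\phi(h)\}$ and $K=\bigcap_jK_j$. For standard Gaussian $a$, the variable $X=\|\sum_la_lG_jy_l\|^2$ is a weighted sum of squared standard normal variables with total weight at most $4h$. Convexity gives $\E e^{X/(16h)}\le\sqrt2$, and so
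\[
1-\gamma(K_j)\le q:=\sqrt2\,(2+M/h)^{-9}.
\]
The correlation inequality yields $\gamma(K)\ge(1-q)^M\ge e^{-2qM}\ge e^{-h/32}$.

Since $K$ is symmetric, $\gamma(K+v)\ge e^{-\|v\|^2/2}\gamma(K)$ for all $v$. Each of the sets $K+\chi/4$, $\chi\in\{-1,1\}^h$, therefore has measure at least $e^{-h/16}$, and some point lies in at least $2^he^{-h/16}$ of them. By Hoeffding's inequality, at most $2^he^{-h/8}$ sign vectors are within Hamming distance $h/4$ of a given one. Hence two intersecting translates have sign vectors $\chi,\chi'$ that differ in more than $h/4$ places. The vector $(\chi-\chi')/2\in4K$ assigns signs to more than a quarter of the $y_l$, with a signed sum of seminorm at most $48\phi(h)$. Repeating this on the unsigned vectors proves~\eqref{eq:balance}, because $\phi((3/4)^kh)\le(3/4)^{k/2}\sqrt{1+k}\,\phi(h)$ is summable over $k\ge0$.

Now write a point of $\Gamma_{2h}$ as $\theta=\frac1{2h}\sum_{l=1}^h(e_{i_l}+e_{j_l})$, and apply~\eqref{eq:balance} to $y_l=e_{i_l}-e_{j_l}$. The two points $\theta\pm\frac1{2h}\sum_l\chi_ly_l$ lie in $\Gamma_h$, have midpoint $\theta$, and are within $C_1\phi(h)/(2h)$ of $\theta$. Repeating this step expresses any $\theta\in\Gamma_{2^ks}$ as an average of points of $\Gamma_s$ whose distance from $\theta$ is at most
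\[
\sum_{l\ge0}\frac{C_1\phi(2^ls)}{2^{l+1}s}\le\frac{2C_1\phi(s)}{s}.
\]
With $C=2C_1$, the inclusion in~\eqref{eq:surround} thus holds on a dense subset of $\Delta$. The set on which it holds is closed because $\Gamma_s$ is finite.
\end{proof}

Given $d$ satisfying~\eqref{eq:surround}, the estimator is
\begin{equation}\label{eq:grid_est}
\Theta_t=\co\bigl\{\mu\in\Gamma_s:\min_{\theta\in\F_t}|\mu-\theta|_*\le d\bigr\}.
\end{equation}
It starts from the whole grid and only deletes points, so its sets are nested. Each deletion test is a second order cone program in the stored data. Property~\eqref{eq:surround} gives $\F_t\subseteq\Theta_t$, and Definition~\ref{def:class} gives
\begin{equation}\label{eq:excess}
r_{x,u}(\Theta_t)\le r_{x,u}(\F_t)+d\quad\text{for all }t\text{ and }(x,u).
\end{equation}

\section{Optimal tube radius for a vertex budget}
This section shows that~\eqref{eq:grid_est} has the optimal order. For $\nu\ge n$, let $\varrho(n,\nu,M)$ be the infimum of all $d$ such that every system in $\mathcal{C}(n,M)$ has a $\nu$-vertex estimator with $r(\Theta_t)\le r(\F_t)+d$ for all data and all $t$.

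The lower bound for large $M$ uses the following family of regressors.

\begin{lemma}\label{lem:signs}
For integers $1\le\ell\le m$ there is a set $\mathcal{A}\subseteq\{-1,1\}^m$ with $|\mathcal{A}|\le400m2^\ell$ such that
\[
\max_{a\in\mathcal{A}}a^\top z\ge\sqrt{\ell/(8m)}\,\|z\|_1\quad\text{for all }z\in\mathbb{R}^m.
\]
\end{lemma}

\begin{proof}
Let $h=\lceil m/\ell\rceil$ and $L=400h$. We start from a standard random embedding. Let $b_1,\ldots,b_L$ be independent and uniform on $\{-1,1\}^h$. Khintchine's inequality~\cite{Sza76} states that $\E|b_1^\top y|\ge\|y\|/\sqrt2$. The symmetrization and contraction inequalities~\cite[Lem.~6.3, Thm.~4.12]{Led91} give
\[
\E\sup_{\|y\|=1}\Bigl|\frac1L\sum_k|b_k^\top y|-\E|b_1^\top y|\Bigr|
\le\frac4L\,\E\Bigl\|\sum_kb_k\Bigr\|\le\frac15 .
\]
We may therefore fix $b_1,\ldots,b_L$ so that $L^{-1}\sum_k|b_k^\top y|\ge\|y\|/2$ for all $y$.

Let $\mathcal{A}$ consist of the vectors $(\pm b_k,\ldots,\pm b_k)$ with $\ell$ freely signed blocks, truncated to length $m$. Pad $z$ with zeros and split it into blocks $z^1,\ldots,z^\ell$ of length $h$. Then
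\[
\max_{a\in\mathcal{A}}a^\top z=\max_k\sum_l|b_k^\top z^l|\ge\frac12\sum_l\|z^l\|\ge\frac{\|z\|_1}{2\sqrt h},
\]
and $h\le\min\{m,2m/\ell\}$.
\end{proof}

\begin{theorem}\label{thm:law}
(a) Let $\nu\ge n$ and let $1\le s<m\le n$ be integers. Then
\begin{align*}
\varrho(n,\nu,1)^2&\le 1/s+3/s^2&&\text{if }\nu\ge\tbinom{n+s-1}{s},\\
\varrho(n,\nu,1)^2&\ge 1/s-1/m&&\text{if }\nu<\lfloor n/m\rfloor^{s+1}.
\end{align*}
In particular, for fixed $\alpha\ge1$ and $s=\lfloor\alpha\rfloor$, every limit point of $\varrho(n,\lfloor n^\alpha\rfloor,1)^2$ as $n\to\infty$ lies in $[1/s,\,1/s+3/s^2]$.

(b) Let $2\le n\le\nu\le2^{n/4}$, and let $s$ be the largest integer with $\binom{n+s-1}{s}\le\nu$. For all $M\ge1$,
\begin{equation}\label{eq:law}
\varrho(n,\nu,M)\asymp\min\Bigl\{1,\sqrt{\log(2+M/s)/s}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
The upper bounds follow from~\eqref{eq:excess} and Lemmas~\ref{lem:euclid} and~\ref{lem:general}, together with the bound $\varrho\le2$ obtained from $\Theta_t=\Delta$.

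(a) Partition $\mathbb{N}_n$ into $m$ groups of size at least $\lfloor n/m\rfloor$. Let $H\in\{0,1\}^{m\times n}$ be the matrix that sums the entries in each group, and let $Z=H-\one\one^\top/m$. A \emph{transversal} is a set $T$ containing exactly one index from each group. Its centroid satisfies $Z\bar e_T=0$. With $V=I$, the system
\[
x_{t+1}=u_tZ\theta+w_t,\qquad|u_t|\le1,\quad\|w_t\|_\infty\le\bar w,
\]
belongs to $\mathcal{C}(n,1)$. Let the true parameter satisfy $Z\theta=0$, and let $w_t=0$ and $u_0=1$. For $t\ge1$ we have $r(\F_t)\le\sqrt m\,\bar w$, and $\F_t$ contains the centroid of every transversal.

A uniformly random transversal satisfies the condition of Lemma~\ref{lem:faces}(b) with $\pi=\lfloor n/m\rfloor^{-s-1}$. Since $\nu\pi<1$, some transversal is $s$-sparse for $\Theta_t$. Lemma~\ref{lem:faces}(c) then provides a vertex $\mu$ with at most $s$ nonzero entries such that
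\[
r(\Theta_t)^2\ge\|Z\mu\|^2=\|H\mu\|^2-1/m\ge1/s-1/m .
\]
Letting $\bar w\to0$ gives the lower bound. For the last claim in (a), note that $n^s\le\lfloor n^\alpha\rfloor<\lfloor n/m\rfloor^{s+1}$ for each fixed $m$ and all large $n$.

(b) We first find an integer $1\le s'\le50s$ such that
\begin{equation}\label{eq:sprime}
\nu<\lfloor n/(2s')\rfloor^{s'+1}.
\end{equation}
Let $q=n/s$. If $q<200$, take $s'=\lfloor n/4\rfloor$ and use $\nu\le2^{n/4}$. If $q\ge200$, take $s'=4s$ and use
\[
\nu<\tbinom{n+s}{s+1}\le\bigl(e(q+1)\bigr)^{2s}\le(q/8-1)^{4s}.
\]
The right side of~\eqref{eq:law} is nonincreasing in $s$, and changes by a bounded factor when $s$ is multiplied by $50$. It therefore suffices to prove the lower bound with $s'$ in place of $s$. Set $m=2s'$. If $M<800m$, the bound follows from (a), since $\mathcal{C}(n,1)\subseteq\mathcal{C}(n,M)$.

If $M\ge800m$, take $\mathcal{A}$ from Lemma~\ref{lem:signs} with
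\[
\ell=\min\bigl\{m,\lfloor\log_2(M/(400m))\rfloor\bigr\},
\]
so that $|\mathcal{A}|\le M$. With $V=1$, the system
\[
x_{t+1}=\sum_{a\in\mathcal{A}}[u_t]_a\,a^\top H\theta+w_t,\quad\|u_t\|_1\le1,\ \ |w_t|\le\bar w,
\]
belongs to $\mathcal{C}(n,M)$. Use the true parameter and disturbances of part (a), and apply each unit input once. Afterwards $r(\F_t)\le\bar w$, and $\F_t$ still contains all transversal centroids. As before,~\eqref{eq:sprime} gives a vertex $\mu$ of $\Theta_t$ with at most $s'$ nonzero entries. The entries of $z=H(\mu-\theta)$ sum to zero and at least half of them equal $-1/m$, so $\|z\|_1\ge1$. Since $\mu$ and $\theta$ both lie in $\Theta_t$,
\[
r(\Theta_t)\ge\tfrac12\max_{a\in\mathcal{A}}a^\top z\ge\tfrac18\sqrt{\ell/s'} .
\]
Finally, $\ell\asymp\min\{s',\log(2+M/s')\}$, and we let $\bar w\to0$.
\end{proof}

\begin{remark}
In (b), binomial estimates give $s\asymp\log\nu/\log(en/\log\nu)$. The examples have $r(\Delta)\le1$ and arbitrarily small $r(\F_t)$. Thus, for fixed $\alpha$, a budget of $n^\alpha$ vertices improves on the prior by at most a constant factor in these examples, although the data determine the dynamics almost exactly. For $M=1$ and large $n$, an excess $d$ requires the exponent $\alpha=d^{-2}+O(1)$.
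\end{remark}

\section{Closed-loop performance}
We now show that the loss affects the trajectory itself. A controller is \emph{certified by} $\Theta_t$ if $u_t\in\mathcal{U}$ and the successor state lies in $\mathcal{X}$ for all $\theta\in\Theta_t$ and $w\in\mathcal{W}$. The first cross section of a feasible tube computed from $\Theta_t$ enforces this property, whatever its shape and feedback gain.

Let $m\ge2$ and $1/\epsilon\ge2$ be integers. Let $n=3m$, and let $H$ sum $m$ disjoint groups of three entries. Consider the state $x=(y,\xi,\zeta)\in\mathbb{R}\times\mathbb{R}^m\times\mathbb{R}^n$ and the linear system
\begin{equation}\label{eq:example}
\begin{aligned}
y_{t+1}&=y_t+u_t,\\
\xi_{t+1}&=u_t(\one-mH\theta)+w'_t,\\
\zeta_{t+1}&=\epsilon^2m\,u_t(\theta-\one/n)+w''_t,
\end{aligned}
\end{equation}
with $\|w'_t\|_\infty,\|w''_t\|_\infty\le\epsilon^2$ and constraints
\[
|u|\le1,\qquad\|x\|_\infty\le m,\qquad\xi\le(\epsilon+\epsilon^2)\one .
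\]
The feedback $u=-y/2$ is robustly stabilizing. The regressor has full column rank whenever $u\ne0$, so no parameter is redundant. Let $J=\sum_{t\ge0}(\|x_t\|^2+u_t^2)$ be the cost of the run with $x_0=(-1,0,0)$, $\theta=\one/n$ and zero disturbances.

\begin{theorem}\label{thm:loop}
For the system~\eqref{eq:example}:
\begin{enumerate}
\item[(a)] There is a controller certified by the fixed set $\Delta$ with $J\le1/(3\epsilon)+2$.
\item[(b)] There is a controller certified by an $m3^m$-vertex estimator with $J\le3$.
\item[(c)] Every controller certified by a $\nu$-vertex estimate with $\nu<m3^m$ has $J\ge1/(3\epsilon)$.
\item[(d)] Let $\Delta^\kappa$ be $\Delta$ dilated by $\kappa\ge1$ about its centroid. Suppose only that $\F_t\subseteq\Theta_t\subseteq\Delta^\kappa$ and that each $\Theta_t$ is a polytope with fewer than $\exp(m/(18\kappa^2))$ vertices. Then every certified controller has $J\ge1/(6\epsilon)$.
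\end{enumerate}
\end{theorem}

\begin{proof}
For (a) and (b), apply the largest certified input in $[0,-y_t]$. Then $y_t\in[-1,0]$, and the only constraint that can restrict this choice is the upper bound on $\xi$. That bound is equivalent to
\begin{equation}\label{eq:certify}
u_t(\one-mH\mu)\le\epsilon\one\quad\text{for all }\mu\in\Theta_t .
\end{equation}

(a) With $\Theta_t=\Delta$ the input is $\epsilon$ for $1/\epsilon$ steps and zero afterwards. Hence $J=\epsilon+\sum_{j=1}^{1/\epsilon}(j\epsilon)^2\le1/(3\epsilon)+2$.

(b) Let $\Theta_t=\{\theta\in\Delta:H\theta\ge h_t\}$, where $[h_t]_a=\min_{\theta\in\F_t}[H\theta]_a$. These sets are nested and contain $\F_t$. A point of $\Theta_t$ is specified by its group sums, which range over a simplex with at most $m$ vertices, and by the proportions within the groups, which range over $m$ triangles. The point is affine in each of these $m+1$ arguments separately, so $\Theta_t$ has at most $m3^m$ vertices. The first input is $u_0=\epsilon$, and the observation $\xi_1=0$ gives $h_1\ge(1-\epsilon)\one/m$. Thus $u_1=1-\epsilon$ satisfies~\eqref{eq:certify}, and $J=1+\epsilon^2+2(1-\epsilon)^2\le3$.

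(c) For each of the $3^m$ transversals $T$, we have $mH\bar e_T=\one$ and $m\|\bar e_T-\one/n\|_\infty=2/3$. Whatever inputs are applied, $\F_t$ therefore contains a neighbourhood of $\bar e_T$ in $\Delta_T$. By Lemma~\ref{lem:faces}(a), each such face contains at least $m$ vertices of $\Theta_t$. If $H\mu$ had positive entries at every vertex $\mu$, each vertex in $\Delta_T$ would have support exactly $T$, giving $\nu\ge m3^m$. So $[H\mu]_a=0$ for some vertex and some $a$, and~\eqref{eq:certify} forces $u_t\le\epsilon$ for all $t$. It follows that $J\ge\sum_{0\le t\le1/\epsilon}(1-\epsilon t)^2\ge1/(3\epsilon)$.

(d) Points of $\Delta^\kappa$ satisfy $\one^\top\mu=1$ and $\mu\ge-\delta\one$, where $\delta=(\kappa-1)/(3m)$. Suppose that every vertex of $\Theta_t$ satisfies $H\mu\ge\one/(2m)$. Fix a vertex $\mu$, let $T=\{i_1,\ldots,i_m\}$ be a uniformly random transversal, and set
\[
X_a=\min\{\mu_{i_a},\,1/(2m)+2\delta\}.
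\]
The $X_a$ are independent, each lies in an interval of length at most $\kappa/m$, and $\E\sum_aX_a\le1/3$. Since $\mu_{i_a}\le[H\mu]_a+2\delta$, we have $\mu_{i_a}-X_a\le[H\mu]_a-1/(2m)$, and hence $\one_T^\top\mu\le\sum_aX_a+1/2$. Hoeffding's inequality gives
\[
\Pr(\one_T^\top\mu\ge1)\le\Pr\bigl(\textstyle\sum_aX_a\ge\frac12\bigr)\le e^{-m/(18\kappa^2)} .
\]
By a union bound, some $T$ has $\one_T^\top\mu<1$ at every vertex. This contradicts $\bar e_T\in\Theta_t$. Therefore $[H\mu]_a<1/(2m)$ for some vertex and some $a$, and~\eqref{eq:certify} forces $u_t\le2\epsilon$. The cost bound follows as in (c).
\end{proof}

\begin{remark}
Part (c) allows arbitrary certified probing, and part (d) shows that relaxing the nesting by a constant factor does not remove the exponential requirement. The bounds concern vertices, not facets: the set in (b) has at most $4m$ facets. They do not limit schemes that access the parameter set through linear programs, such as the dual tube conditions of~\cite{Lor19} or the elementwise bounds mentioned in~\cite{Bue25}. The latter replace the set of prediction errors in~\eqref{eq:tube} by an enclosing box.
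\end{remark}

\section{Randomly generated problems}
The test problems of~\cite{Bue25} have basis functions $e_i[x]_{j_i}^2$ and a random simplex as the prior. We show that, for one natural distribution, such problems suffer the same loss as the grouped example of Theorem~\ref{thm:law}(a).

We return to the original parameters $\vartheta\in\mathbb{R}^{n-1}$, with true value $\vartheta^*$. Let
\[
\Theta_0=\vartheta^*+\co\{g_1-\bar g,\ldots,g_n-\bar g\},
\]
where the $g_i$ are independent standard Gaussian vectors and $\bar g$ is their average. Suppose that only the first $p$ basis functions are nonzero along the trajectory, and let $\Pi$ select the first $p$ coordinates. However accurate the data are, the unfalsified set then contains
\[
\F_\infty=\{\vartheta\in\Theta_0:\Pi\vartheta=\Pi\vartheta^*\}.
\]
For $V=I$, the quantity $\rad(\Pi\Theta)$ equals $r_{x,u}(\Theta)$ at a state where the excited basis functions have unit amplitude and the others vanish. It is zero for $\Theta=\F_\infty$.

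\begin{theorem}\label{thm:random}
Fix an integer $s\ge1$, and let $n\to\infty$ with $p/\log n\to\infty$ and $p^2/n\to0$. With probability tending to one, every polytope $\Theta$ with $\F_\infty\subseteq\Theta\subseteq\Theta_0$ and at most $\frac12(n/(3p))^{s+1}$ vertices satisfies
\[
\rad(\Pi\Theta)\ge(1-o(1))\,s^{-1/2}\rad(\Pi\Theta_0).
\]
\end{theorem}

\begin{proof}
Let $a_i=\Pi g_i$ and $\bar a=\Pi\bar g$, and let $G$ have columns $a_i-\bar a$. In barycentric coordinates, $\F_\infty=\{\theta\in\Delta:G\theta=0\}$. Put $m=3p$, and call a set $T$ of size $m$ \emph{good} if $\Delta_T$ meets $\F_\infty$.

Fix $T$, and let $b$ be the average of the $a_i$ with $i\notin T$. Since $\bar a$ is a convex combination of $b$ and the $a_i$ with $i\in T$, the set $T$ is good if $0\in\co\{a_i-b:i\in T\}$. Conditional on $b$, the joint law of these $m$ vectors is within total variation distance $\sqrt m\,\|b\|/2$ of the law of independent standard Gaussian vectors, by Pinsker's inequality. By Wendel's theorem~\cite{Wen62}, the convex hull of $m$ independent standard Gaussian vectors in $\mathbb{R}^p$ misses the origin with probability $2^{1-m}\sum_{j<p}\binom{m-1}{j}$. The probability that $T$ is not good is therefore at most
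\[
2^{1-m}\sum_{j<p}\binom{m-1}{j}+\frac12\sqrt{\frac{mp}{n-m}}=o(1).
\]
By Markov's inequality, more than half of all sets of size $m$ are good with probability tending to one.

Bernstein's inequality and a union bound show that all entries of $[a_i^\top a_j/p]_{ij}-I$ are $O(\sqrt{\log n/p})$ with probability tending to one. Also $\E\|\bar a\|^2/p=1/n$. Hence there is a sequence $\eta_n\to0$ such that, with probability tending to one, all entries of $G^\top G/p-I$ have modulus at most $\eta_n$.

Assume that both events occur, and take any $\Theta$ as in the statement. By Lemma~\ref{lem:faces}(b) with $\pi=(m/n)^{s+1}$, at least half of the sets of size $m$ are $s$-sparse. One of these is good. Lemma~\ref{lem:faces}(c) then gives $\mu\in\Delta$ with at most $s$ nonzero entries such that
\[
\rad(\Pi\Theta)^2\ge\|G\mu\|^2\ge p(\|\mu\|^2-\eta_n)\ge p(1/s-\eta_n).
\]
The result follows since $\rad(\Pi\Theta_0)^2\le p(1+\eta_n)$.
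\end{proof}

For $s=1$ the budget exceeds $n$ when $n$ is large. No nested simplex then removes more than a vanishing fraction of the radius, even if the excited parameters are known exactly. This is an asymptotic statement, and it makes no claim about the particular simulations in~\cite{Bue25}, where $n_\theta\le12$.

\section{Conclusion}
This paper determines how far the estimator in vertex-based ellipsoidal tube MPC can be improved when the prior is a simplex and the estimates are nested. Guaranteeing any reduction of the largest radius requires exactly $\nu^\star$ vertices. For budgets up to $2^{n/4}$ and normalized regressors, a grid estimator has the optimal worst-case order, and polynomial budgets guarantee only constant-factor gains. The resulting loss of closed-loop performance can be unbounded. Open questions include the exact constant in Theorem~\ref{thm:law}(a) for small $s$, and whether cone constraints built from a facet description can attain bounded relative conservatism at polynomial size.

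\end{document}
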